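# Dichotomy Theorem for auxiliary information in streaming CW-privacy

Claude

*Autonomous unpublished manuscript*

## 1 Compare Adversaries by Regions

This section compares two adversaries who watch a sliding-window mechanism. The first sees only the outputs. The second also knows some rows far from the target. The streaming composition theorem of [1] for coupled-worlds privacy (CW-P) [2] concerns the second kind, since it hands over the newest rows of the last window. We ask whether this matters for a row that left the window long ago.

For i.i.d. rows on a finite alphabet, Section 2 determines exactly the row distributions for which it can matter to a deterministic mechanism. For bits of bias $p$, the answer is as follows.

- If $p/(1-p)$ is not an algebraic unit, then for every deterministic mechanism, what distant rows add to the output stream decays exponentially with their distance.
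- If $p/(1-p)$ is an algebraic unit, then some deterministic mechanism, with large blocks, keeps every row $(\epsilon,\delta)$-private forever, and yet one block arbitrarily far in the future unlocks nearly all earlier rows.

Rows are drawn i.i.d. from a distribution $D$ of full support on a finite set $A$, with $|A|\ge2$. They are grouped into blocks $x_i$, $i\in\mathbb Z$, of $s$ rows each. The database at time $i$ is $X_i=(x_i,\dots,x_{i+k-1})$, where $k\ge 2$. A mechanism $M$ with finite output set $\mathcal Y$ publishes $Y_i=M(X_i)$. If $M$ is randomized, it uses fresh coins at each step. Put $Z_i=(x_i,\dots,x_{i+k-2})$. In the notation of [1], $k=1/c$, $Z_i=X_{i\uparrow}$ and $Z_{i+1}=X_{i\downarrow}$.

Fix a row $\xi$ of $x_0$, and write $\Pr_a$ for probability given $\xi=a$. Rows are independent, so scrubbing $\xi$ by overwriting it with $b$ produces the law $\Pr_b$. Following [1, 3], a view $W$ has the privacy region

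$$R(W)=\mathrm{convex}\{(\Pr\nolimits_a[W\in S],\ \Pr\nolimits_b[W\notin S]) : S\}.$$

Its tangent lines are described by the shifts

$$\delta(W;\epsilon)=\max_S\ \{\Pr\nolimits_a[W\in S]-e^\epsilon\Pr\nolimits_b[W\in S]\},\qquad \epsilon\ge0,$$

taken for both orders of $a,b$. Post-processing cannot increase a shift.

### 1.1 Case of no auxiliary information

Let $O_t=(Y_{-t},\dots,Y_{t-1})$ and $\delta_t(\epsilon)=\delta(O_t;\epsilon)$. These numbers increase to a limit $\delta_\infty(\epsilon)$. It is the smallest shift that is valid for streams of all lengths.

### 1.2 Case of distant auxiliary information

For $t\ge k-1$, let $\hat O_t=(Z_{-t},O_t,Z_t)$ and $\hat\delta_t(\epsilon)=\delta(\hat O_t;\epsilon)$. This averages over the auxiliary rows, whereas [1] conditions on each of their values. The next statement shows that $\delta_t$ and $\hat\delta_t$ control the conditional version too. It is the analogue of Birch's bounds on entropy rates [4].

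**Theorem 1.** *Let $t\ge k-1$, and let $I$ be a finite set of times. Let $E$ be an event of positive probability determined by the blocks $x_i$ with $i<-t$ or $i>t+k-2$. Conditionally on $E$, the view $(Y_i)_{i\in I}$ has shift at most $\hat\delta_t(\epsilon)$. If $I\supseteq\{-t,\dots,t-1\}$, its shift is at least $\delta_t(\epsilon)$. Moreover, $\delta_t\le\delta_\infty\le\hat\delta_{t+1}\le\hat\delta_t$.*

*Proof.* The pair $(\xi,\hat O_t)$ is independent of those outer blocks and of the coins used at times outside $\{-t,\dots,t-1\}$. Every output at such a time is a function of $Z_{-t}$, $Z_t$, the outer blocks and those coins. Hence the conditioned view and $\hat O_{t+1}$ are post-processings of $\hat O_t$. For the lower bound, the view contains $O_t$, and conditioning on $E$ does not change the law of $(\xi,O_t)$. ∎

## 2 Dichotomy Theorem of CW-P in the streaming setting

**Problem setting**

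We want to know for which $D$ the gap $\hat\delta_t-\delta_t$ tends to $0$ for every deterministic mechanism. For such $D$, Theorem 1 is a composition bound that is independent of the length of the stream and asymptotically exact.

The standard obstruction is $Y_i=x_i\oplus x_{i+1}$ on fair bits. The outputs are independent of each row, and one known row reveals all the others. Related examples of privacy collapse appear in [5]. The composition results of [1, 2, 6] bound the privacy loss under hypotheses on auxiliary information or fresh data, and do not compare the two limits.

The closest earlier work is on hidden Markov chains. Kaijser [7] showed that the filter of such a chain need not have a unique invariant measure. Kochman and Reeds [8] gave a sufficient rank-one condition for uniqueness, and Chigansky and van Handel [9] proved it necessary. Yoo [10] studied the related multiplicity of a measure under a sliding block code, and computed it for i.i.d. inputs to difference codes. These results treat one mechanism at a time. We decide for which sources the rank-one condition holds for all deterministic mechanisms.

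**Notations and definitions**

Let $\mathbb Z[D]$ be the subring of $\mathbb R$ generated by the numbers $D(a)$. Let $\mathbb Z[D,M]$ be generated by these together with the output probabilities $M(y\mid X)$. The two rings coincide when $M$ is deterministic.

**Definition 1.** *$D$ is unimodular if, for every $a\in A$, the numbers $D(b)$ with $b\ne a$ generate the unit ideal of $\mathbb Z[D]$.*

For bits, this says that $p$ and $1-p$ are invertible in $\mathbb Z[p]$. Equivalently, $1/p$ and $1/(1-p)$ are algebraic integers, that is, $p/(1-p)$ is an algebraic unit. The only rational example is $p=1/2$.

If $D(a)=n_a/N$ with $\gcd_a n_a=1$, then $\mathbb Z[D]=\mathbb Z[1/N]$. The condition says that the weights $n_a$ still have greatest common divisor $1$ after any one is deleted. Thus $(\frac12,\frac13,\frac16)$ is unimodular and $(\frac25,\frac25,\frac15)$ is not.

The bias $p=(\sqrt5-1)/2$ is unimodular. Every event on finitely many such bits has an algebraic integer as its probability, so no function of a block is a fair coin or die. The XOR example is therefore unavailable, and a different construction is needed.

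**Assumptions**

1. $D$ is fixed and known to the adversary, and the mechanisms we construct may depend on it.
2. Scrubbing overwrites a row without moving the other rows.
3. We do not impose the support and likelihood-ratio assumptions of [1] on $M$.

**Additional notations.** Let $T_y(z,z')=\Pr[Y_0=y,Z_1=z'\mid Z_0=z]$. For a word $w=y_1\cdots y_n$, let $T_w=T_{y_1}\cdots T_{y_n}$. Let the row vector $\pi>0$ be the law of $Z_0$, and let $\mathbf 1$ be the all-ones column. Since $Z_0$ and $Z_{k-1}$ are independent,

$$\sum_{|w|=k-1}T_w=\mathbf 1\pi.\tag{1}$$

Let $\mathcal K$ be the closure of the set of nonnegative multiples of the matrices $T_w$. It is closed under products. Let $r$ be the least rank of a nonzero member of $\mathcal K$. The Kochman–Reeds condition is $r=1$.

The first lemma adapts the classical fact that bounded groups of nonnegative matrices are finite [11].

**Lemma 1.** *There are real matrices $U,V$ and a finite set $G\subset GL_r(\mathbb R)$ such that $\pi U\neq0$, $V\mathbf 1\ne0$, and every $VT_wU$ is a scalar multiple of a member of $G$.*

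*Proof.* Take $K\in\mathcal K$ of rank $r$ and factor it through $\mathbb R^r$ as $K=UV$. Since $\pi K\mathbf 1>0$, both $\pi U$ and $V\mathbf 1$ are nonzero.

Let $\mathcal H$ be the closure of $\{VSU:S\in\mathcal K\}$. It is closed under nonnegative scaling, and under products because $(VSU)(VS'U)=V(SKS')U$. For $h\in\mathcal H$, the matrix $UhV$ lies in $\mathcal K$ and has the same rank as $h$. So $h$ is zero or invertible.

Put $G=\{h\in\mathcal H:|\det h|=1\}$. It is nonempty by (1). It is bounded, since otherwise the matrices $h/\|h\|$ would accumulate at a nonzero singular member of $\mathcal H$. Thus $G$ is a compact subsemigroup of $GL_r(\mathbb R)$, and hence a group.

The group $G$ preserves the polyhedral cone $\{\zeta:U\zeta\ge0\}$, because $U(VSU)\zeta=KSU\zeta$. This cone contains no line, as $U$ is injective. It spans $\mathbb R^r$, as it contains the columns of $V$. So $G$ permutes finitely many extreme rays, which span $\mathbb R^r$. An element fixing every ray is diagonalizable with positive eigenvalues. Its positive and negative powers are bounded, so it is the identity. Hence $G$ is finite. ∎

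Lemma 1 comes from real limits, but its conclusion is an exact algebraic constraint. We can therefore test it with a non-archimedean valuation, chosen so that a constant stream carries almost all the weight.

**Lemma 2.** *If, for some $a\in A$, the numbers $D(b)$ with $b\neq a$ generate a proper ideal of $\mathbb Z[D,M]$, then $r=1$.*

*Proof.* Let $\mathfrak p$ be a maximal ideal of $R=\mathbb Z[D,M]$ containing these numbers. Then $D(a)\equiv1\pmod{\mathfrak p}$. The numbers $M(y\mid a\cdots a)$ sum to $1$, so we can fix $y$ with $M(y\mid a\cdots a)\notin\mathfrak p$. Put $B=T_y^{k-1}$.

Modulo $\mathfrak p$, every block other than $a\cdots a$ has probability zero. Hence $\pi$ reduces to the indicator of the all-$a$ state, and every other column of $B$ reduces to zero. It follows that

$$\pi B^m\mathbf 1\equiv M(y\mid a\cdots a)^{m(k-1)}\not\equiv0\pmod{\mathfrak p}.\tag{2}$$

Also, all $2\times2$ minors of $B$ lie in $\mathfrak p$. By Cauchy–Binet, those of $B^m$ lie in $\mathfrak p^m$.

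Take $U,V,G$ from Lemma 1, and let $F$ be the field generated by $R$ and all their entries. We use the following standard fact [12]: a Noetherian local domain that is not a field is dominated by a discrete valuation ring of any given finitely generated extension of its fraction field. Applied to $R_{\mathfrak p}$, it gives a discrete valuation $\nu$ on $F$ with $\nu\ge1$ on $\mathfrak p$ and $\nu=0$ on $R\setminus\mathfrak p$.

Suppose $r\ge2$. For words $\alpha,\beta$ of length $k-1$, write

$$VT_\alpha B^mT_\beta U=\lambda g,\qquad \lambda\in F,\ g\in G.$$

The $2\times2$ minors of the left side have valuation at least $m-O(1)$. Each member of the finite set $G$ has a nonzero $2\times 2$ minor, so $2\nu(\lambda)\ge m-O(1)$. Thus every entry of the left side has valuation at least $m/2-O(1)$.

Now sum over $\alpha$ and $\beta$. By (1), the sum is $(\pi B^m\mathbf 1)(V\mathbf 1)(\pi U)$. By (2), it has a nonzero entry whose valuation does not depend on $m$. This is a contradiction for large $m$. ∎

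It is known that $r=1$ makes the filter forget its initial state [8, 9]. We need a two-sided form with a rate, and obtain it by the usual exterior-square method for matrix products.

**Lemma 3.** *If $r=1$, there are $C<\infty$ and $\rho<1$, depending only on $M$ and $D$, such that $\hat\delta_t(\epsilon)-\delta_t(\epsilon)\le C(1+e^\epsilon)\rho^t$ for all $t\ge k$ and $\epsilon\ge0$.*

*Proof.* For row vectors $f,g$, let $f\wedge g=f^\top g-g^\top f$ and

$$\psi(f,g)=\inf\{(\|f'\|_1\|g'\|_1)^{1/2}: f'\wedge g'=f\wedge g\}.$$

With Euclidean norms, the infimum of the product would be the area spanned by $f$ and $g$. So $\psi^2$ is within constant factors of $\|f\wedge g\|$.

*Contraction.* Let $K\in\mathcal K$ have rank one, and put $\kappa=\pi K\mathbf 1/|\mathcal Y|^{k-1}>0$. Choose a word $w^*$ and $\lambda>0$ such that $K'=T_{w^*}/\lambda$ is close enough to $K$ to give

$$|fK'\mathbf 1-fK\mathbf 1|\le\kappa/2,\qquad \psi(fK',gK')\le\kappa/8$$

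whenever $\|f\|_1,\|g\|_1\le1$. Put $L=k-1+|w^*|$.

Let $\|f\|_1=\|g\|_1=1$. With absolute values taken entrywise, $P_f(w)=|f|T_w\mathbf 1$ and $P_g(w)=|g|T_w\mathbf 1$ are probability distributions on the words of any given length. They satisfy

$$\psi(fT_w,gT_w)\le\sqrt{P_f(w)P_g(w)}.$$

By (1), some word $\alpha$ of length $k-1$ has $|f|T_\alpha K\mathbf 1\ge\kappa$. For $w=\alpha w^*$ we then have $P_f(w)\ge\lambda\kappa/2$ and $\psi(fT_w,gT_w)\le\lambda\kappa/8$. Cauchy–Schwarz on the other words gives

$$\sum_{|w|=L}\psi(fT_w,gT_w)\le\sqrt{1-\lambda\kappa/2}+\lambda\kappa/8\le1-\lambda\kappa/8.$$

The left side depends only on $f\wedge g$. Rescaling and taking the infimum, it is at most $(1-\lambda\kappa/8)\psi(f,g)$ for arbitrary $f,g$. For any other length, Cauchy–Schwarz gives the same bound with factor $1$. Iterating, $\sum_{|w|=n}\psi(fT_w,gT_w)$ decays exponentially in $n$.

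*Decoupling.* For $|w|=n$, let $J_w(z,z')=\pi(z)T_w(z,z')$. Let $P(w)$ be its total mass, and let $m_w$ be the sum of the absolute values of its $2\times2$ minors, over ordered pairs of rows and of columns. With a dot denoting summation, and for $P(w)>0$,

$$\sum_{z,z'}\left|J_w(z,z')-\frac{J_w(z,\cdot)J_w(\cdot,z')}{P(w)}\right|\le\min\left\{2P(w),\frac{m_w}{P(w)}\right\}\le\sqrt{2m_w}.$$

Let $\beta_n$ be the sum of the left side over $w$. Applying the contraction to pairs of coordinate vectors shows that $\beta_n$ decays exponentially. It is the $\ell^1$ error made by resampling either end state from its conditional law given only the $n$ outputs between the two ends.

*Simulation.* Resample $Z_t$ given $Y_1,\dots,Y_{t-1}$. Conditionally on $Z_1$, these variables are independent of $(\xi,Z_{-t},Y_{-t},\dots,Y_0)$. So the law of $(\xi,\hat O_t)$ moves by at most $\beta_{t-1}$ in $\ell^1$.

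Next resample $Z_{-t}$ given $Y_{-t},\dots,Y_{-k}$. Conditioning on $Z_{1-k}$ shows in the same way that this costs at most $\beta_{t-k+1}$. The resulting view is a post-processing of $O_t$. Conditioning on $\xi$ multiplies the error by at most $1/\min_aD(a)$, and the lemma follows. ∎

For the converse, we build a key that the outputs hide exactly and that any later block reveals.

**Definition 2.** *Let $\mu$ be a distribution on a finite set $\Omega$. A gadget for $\mu$ maps each pair $(\omega,\omega')$ to an output in a finite set. Some outputs are called good, and with a good output the gadget also computes an unpublished key bit. When run at each time $i$ on $(\omega_i,\omega_{i+1})$, with the $\omega_i$ i.i.d. from $\mu$, it must satisfy the following for all $l\le i\le t$.*

- *(G1) A good output has positive probability.*
- *(G2) Given the outputs at times $l,\dots,t$, if the output at time $i$ is good, its key is uniform.*
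- *(G3) That key is determined by $\omega_{t+1}$ and the outputs at times $i,\dots,t$.*

The integer point in the next lemma is what allows us to treat sources that cannot produce a fair coin.

**Lemma 4.** *There are a finite set $\Omega$, a vector $\mu_0\in\mathbb Z^\Omega$ with sum $1$, and a strictly positive rational probability vector $\mu_1$, such that every strictly positive vector on the line through $\mu_0$ and $\mu_1$ has a deterministic gadget.*

*Proof.* Vectors and matrices are indexed by the 15 two-element subsets $q$ of $\{1,\dots,6\}$, called pairs. For a three-element subset $H$, called a triple, let $[H]$ be the indicator column of the three pairs inside $H$. For any triples $H,L$,

$$|H\cap L|=|H^c\cap L^c|=3-|H\cap L^c|=3-|H^c\cap L|.\tag{3}$$

There are two kinds of outputs $y$, each with a $0$–$1$ matrix $N_y$.

- A permutation $\sigma\in S_6$ has $N_\sigma(q,q')=1$ exactly when $q'=\sigma q$.
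- An ordered pair of triples has $N_{H,L}=[H][L]^\top+[H^c][L^c]^\top$. These outputs are the good ones.

Call a vector $f$ *balanced* if $f\cdot[H]=f\cdot[H^c]$ for every triple $H$. The vector $\mathbf 1$ is balanced, and by (3) so is $[H]+[H^c]$. For balanced $f$ we have $N_{H,L}f=(f\cdot[L])([H]+[H^c])$. Hence every $N_y$ and every $N_y^\top$ preserves balanced vectors.

*Step 1: two rank-one combinations.* Let $\mathcal A$ be the integer span of the $N_y$. Put $\chi_H=\mathbf 1-[H]-[H^c]$, and let $\Lambda$ be the integer span of these balanced vectors. The ten distinct vectors $\chi_H$ sum to $6\cdot\mathbf 1$. Also $\chi_H\cdot\chi_H=\chi_H\cdot\mathbf 1=9$, and $\chi_H\cdot\chi_L=5$ for $L\ne H,H^c$.

Let $P$ be the group of order 9 generated by a 3-cycle on $H$ and a 3-cycle on $H^c$. Its orbits on pairs have indicators $[H]$, $[H^c]$ and $\chi_H$. Therefore

$$\chi_H\chi_H^\top=\sum_{\sigma\in P}N_\sigma-3N_{H,H}\in\mathcal A.$$

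Multiplication by any $N_\sigma$ preserves $\mathcal A$. So every $\chi_H\chi_L^\top$ lies in $\mathcal A$, and hence so does $uv^\top$ for all $u,v\in\Lambda$.

Fix $H$ and put $u=\chi_H+6\ell\mathbf 1\in\Lambda$, where $\ell$ is a large integer. Consider the following affine conditions on a vector $v$ and numbers $\lambda_y$:

$$v\text{ is balanced},\qquad u\cdot v=1,\qquad\sum_y\lambda_yN_y=uv^\top.\tag{4}$$

They have an integer solution. Indeed, $u\cdot\chi_H=9+54\ell$ and $u\cdot\chi_L=5+54\ell$ for $L\ne H,H^c$. These numbers are odd and differ by 4, so some $v\in\Lambda$ has $u\cdot v=1$.

They also have a strictly positive rational solution. Take $v=\mathbf 1/(u\cdot\mathbf 1)$. Then $uv^\top$ lies in $\mathbb Q\mathcal A$ and tends to $\mathbf 1\mathbf 1^\top/15$ as $\ell\to\infty$. By symmetry, this limit is a positive multiple of $\sum_yN_y$. So for large $\ell$ we can choose rational $\lambda_y$ close to a common positive constant. Fix such an $\ell$.

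*Step 2: the alphabet.* A *slot* is $(q,\beta)$ with $\beta\in\{1,\dots,u_q\}$. A *table for $q'$* is a map $\phi$ from slots to outputs such that $N_{\phi(q,\beta)}(q,q')=1$ for every slot. Let $\Omega$ consist of all $(q,\beta,\phi)$ with $(q,\beta)$ a slot and $\phi$ a table for $q$.

On input $((q,\beta,\phi),(q',\beta',\phi'))$, the gadget outputs $\phi'(q,\beta)$. If this is $(H,L)$, the key is $0$ when $q\subset H$ and $1$ when $q\subset H^c$.

We use weights $\mu(q,\beta,\phi)=m(q,\phi)$, where $(v,\lambda,m)$ satisfies (4) and, for all $q,q',y$,

$$\sum_\phi m(q',\phi)=v_{q'},\qquad\sum_{\beta=1}^{u_q}\ \sum_{\phi:\,\phi(q,\beta)=y}m(q',\phi)=\lambda_yN_y(q,q').\tag{5}$$

The total weight is $u\cdot v=1$. The positive solution of (4) extends to a solution of (5) by the product formula

$$m(q',\phi)=v_{q'}\prod_{(q,\beta)}\frac{\lambda_{\phi(q,\beta)}}{u_qv_{q'}}.$$

This defines $\mu_1$.

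The integer solution extends too. For each $q'$, fix a table $\phi^\circ$ whose entry at $(q,\beta)$ is an output $y_q$ independent of $\beta$. Let $\phi^{q,y}$ be obtained by changing its entry at $(q,1)$ to $y$. Writing $\langle\phi\rangle$ for a unit mass at $\phi$, put

$$m(q',\cdot)=v_{q'}\langle\phi^\circ\rangle+\sum_{q,y:\,N_y(q,q')=1}\lambda_y\big(\langle\phi^{q,y}\rangle-\langle\phi^\circ\rangle\big).$$

The first equation of (5) is immediate, and so is the second for $y\ne y_q$. The case $y=y_q$ follows because both sides sum over $y$ to $u_qv_{q'}$. This defines $\mu_0$.

Since (4) and (5) are affine, every point on the line through $\mu_0$ and $\mu_1$ comes from a solution.

*Step 3: the gadget properties.* Let $\mu>0$ lie on this line. Property (G1) holds because some table has a good entry. Summing out the $\beta_i$ and $\phi_i$ with (5), the probability of pairs $q_l,\dots,q_{t+1}$ and outputs $y_l,\dots,y_t$ is

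$$v_{q_l}\Big(\prod_{j=l}^t\lambda_{y_j}N_{y_j}(q_j,q_{j+1})\Big)u_{q_{t+1}}.$$

Suppose $y_i=(H,L)$. The probability of these outputs together with key $0$ at time $i$ is

$$\Big(\prod_j\lambda_{y_j}\Big)\big(v^\top N_{y_l}\cdots N_{y_{i-1}}[H]\big)\big([L]^\top N_{y_{i+1}}\cdots N_{y_t}u\big).$$

For key $1$, replace $H$ and $L$ by their complements. Both $u$ and $v$ are balanced, so the value is unchanged. This proves (G2).

For (G3), we compute triples $L_j$, $j>i$, from the outputs, such that $q_j\subset L_j$ if the key is $0$ and $q_j\subset L_j^c$ if it is $1$. Start with $L_{i+1}=L$. If $y_j=\sigma$, take $L_{j+1}=\sigma L_j$. If $y_j=(H',L')$, take $L_{j+1}=L'$ when $|L_j\cap H'|\ge2$, and the complement of $L'$ otherwise. This is correct by (3), because a set with at most one element contains no pair. Finally, $q_{t+1}$ and $L_{t+1}$ give the key. ∎

We now reach this line from $D$. Describing events by integer polynomials with bounded coefficients is a technique from the study of homeomorphic Bernoulli measures [13, 14], where unit conditions of a similar kind arise.

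**Lemma 5.** *Let $D$ be unimodular, let $\mu_0,\mu_1$ be as in Lemma 4, and let $\gamma>0$. There are $n$ and $g:A^n\to\Omega$ such that the law of $g$ under $D^n$ lies exactly on the line through $\mu_0$ and $\mu_1$, and*

$$\big|\Pr[g=\omega\mid\text{row }i=a]-\mu_1(\omega)\big|<\gamma\quad\text{for all }i,a,\omega.$$

*Proof.* We use integer polynomials in variables $\zeta_a$, $a\in A$, and put $\tau=\sum_a\zeta_a$. Call a monomial *pure* if it is a power of one variable, and *mixed* otherwise.

The products $D(b)D(b')$ with $b\ne b'$ generate the unit ideal of $\mathbb Z[D]$. Otherwise a maximal ideal would contain all but at most one of the $D(b)$. Homogenizing with $\tau$, we obtain a homogeneous polynomial $P$ of some degree $e$, with only mixed monomials, such that $P(D)=1$. For $n>e$, put

$$h_a=\zeta_a^{n-e}(\tau^e-P).$$

This polynomial vanishes at $D$, its coefficients are bounded independently of $n$, and its only pure term is $\zeta_a^n$.

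Let $Q$ be a common denominator of $\mu_1$, and put $d=Q(\mu_1-\mu_0)$. Obtain $f$ by rounding down the coefficients of $\tau^n/Q$, and define

$$F_\omega=\mu_0(\omega)\tau^n+d(\omega)f.$$

These integer polynomials have three properties:

- they sum to $\tau^n$;
- the vector $(F_\omega(D))_\omega$ lies on the line;
- the coefficients of $F_\omega-\mu_1(\omega)\tau^n$ are bounded independently of $n$.

Fix $\omega_*\in\Omega$. For each $\omega\ne\omega_*$, cancel the pure terms of $F_\omega$ by moving bounded integer multiples of the $h_a$ to $F_{\omega_*}$. The three properties persist, and every pure coefficient is now $0$ or $1$. Each mixed coefficient of $\tau^n$ is at least $n$. So for large $n$, all coefficients of all the $F_\omega$ are nonnegative.

For each monomial, split the words of $A^n$ with those letter counts into classes labelled by $\Omega$, with sizes given by the corresponding coefficients of the $F_\omega$. Any such splitting defines a map $g$ with law $(F_\omega(D))_\omega$.

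Choose the splittings uniformly and independently. Then $\Pr[g=\omega\mid\text{row }i=a]$ is a weighted average of indicators with pairwise nonpositive covariances. Its mean is $\mu_1(\omega)+O(1/n)$. Its variance is at most the largest weight, $(\max_bD(b))^{n-1}$. Chebyshev's inequality and a union bound over the $O(n)$ choices of $(i,a,\omega)$ give a suitable $g$. ∎

**Theorem 2.** *Let the rows be i.i.d. from a distribution $D$ of full support on a finite alphabet with at least two letters.*

*(a) If $D$ is not unimodular, then for every $s$, $k$ and deterministic $M$ there are $C<\infty$ and $\rho<1$, depending on $M$ and $D$, such that*

$$\delta_t(\epsilon)\le\delta_\infty(\epsilon)\le\hat\delta_t(\epsilon)\le\delta_t(\epsilon)+C(1+e^\epsilon)\rho^t$$

*for every row, all $a,b\in A$, all $\epsilon\ge0$ and all $t\ge k$.*

*(b) If $D$ is unimodular, then for all $\epsilon,\eta>0$ there are a block size $s$ and a deterministic $M$, with $k=2$, that satisfy both of the following.*

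1. *Every row has $\delta_\infty(\epsilon)\le\eta$, for all $a,b\in A$.*
2. *There is a fixed set of at least $(1-\eta)s$ rows of $x_0$ that, for every $t\ge1$, can all be recovered from $Y_0,\dots,Y_{t-1}$ and $x_t$ with probability at least $1-\eta$. These rows have $\hat\delta_t(\epsilon')\ge1-\eta$ for all $t\ge1$, $\epsilon'\ge0$ and $a\ne b$.*

*Proof.* Part (a) follows from Theorem 1 and Lemmas 2 and 3.

For (b), use Lemmas 4 and 5 to choose $g:A^n\to\Omega$ whose law has a deterministic gadget and which satisfies

$$\Pr[g=\omega\mid\text{row }i=a]\le e^\epsilon\Pr[g=\omega\mid\text{row }i=b]\quad\text{for all }i,a,b,\omega.\tag{6}$$

Choose $j$ so that, given the value of any one row, the empirical distribution of $2^j$ rows is within a factor $e^{\epsilon/2}$ of $D$ in every coordinate, with probability at least $1-\eta$. By (G1), we can choose $J$ so that $J$ independent gadgets give at least $j$ good outputs with probability at least $1-\eta$.

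*The mechanism.* A block has $J$ groups of $n$ *key rows*, followed by groups of $2^j$ *payload rows*. Each payload group is indexed by $\mathbb F_2^j$. Take enough payload groups to fill at least a fraction $1-\eta$ of the block.

On $(x_i,x_{i+1})$, the mechanism applies $g$ to each key group, runs the $J$ gadgets, and publishes their outputs. If at least $j$ outputs are good, the keys of the first $j$ good ones form a vector $\kappa_i\in\mathbb F_2^j$. In that case the mechanism also publishes every payload group of $x_i$, with its indices translated by $\kappa_i$.

*Recovery.* By (G3), the block $x_t$ and the outputs determine $\kappa_0$ whenever it is defined. They then determine the whole payload of $x_0$. The event that $\kappa_0$ is defined has probability at least $1-\eta$ and is independent of the payload. So the event that the recovered value of $\xi$ is $a$ has probability at least $1-\eta$ under $\Pr_a$, and probability $0$ under $\Pr_b$. This proves item 2.

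*Privacy.* A key row affects the outputs only through one value of $g$. So (6) gives it $\delta_\infty(\epsilon)=0$.

Now let $\xi$ be a payload row. Given all gadget outputs and keys, the published payload rows are i.i.d. from $D$. They therefore add no information about the keys. By (G2) and the independence of the gadgets, $\kappa_0$ is uniform given $O_t$ whenever it is defined.

Thus the posterior of $\xi$ given $O_t$ is the empirical distribution of its group if that group is published, and is $D$ otherwise. By Bayes' rule and the choice of $j$, the likelihood ratio of $O_t$ under $\Pr_a$ and $\Pr_b$ exceeds $e^\epsilon$ with $\Pr_a$-probability at most $\eta$. Hence $\delta_t(\epsilon)\le\eta$ for every $t$. ∎

In case (a), the failure probability that no choice of $\epsilon$ can remove has a combinatorial description.

**Corollary 1.** *Let $D$ not be unimodular, and let $M$ be deterministic. Then $\inf_\epsilon\delta_\infty(\epsilon)$ is the $\Pr_a$-probability that no edit of finitely many rows sets $\xi=b$ and preserves every output.*

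*Proof.* By Theorems 1 and 2, $\inf_\epsilon\delta_\infty(\epsilon)=\inf_t\inf_\epsilon\hat\delta_t(\epsilon)$. The inner infimum is the $\Pr_a$-probability that $\hat O_t$ takes a value impossible under $\Pr_b$. Since $D$ has full support, this happens exactly when no such edit exists among the blocks strictly between $Z_{-t}$ and $Z_t$. These events decrease to the event in the statement. ∎

The dichotomy also has a form that does not mention privacy. The filter is the process of conditional laws of $Z_t$ given the earlier outputs.

**Corollary 2.** *The filter has a unique invariant measure for every $s$, $k$ and deterministic $M$ if and only if $D$ is not unimodular.*

*Proof.* For an irreducible finite chain with finitely many outputs, uniqueness is equivalent to $r=1$ [9, Theorem 2.7]. If $D$ is not unimodular, Lemma 2 applies. If it is, take the mechanism of Theorem 2(b) with $\eta<1/2$. It violates the conclusion of Lemma 3, so it has $r\ge2$. ∎

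Lemmas 2 and 3 also cover randomized mechanisms whose probabilities leave the ideal proper. Some such restriction is necessary.

**Theorem 3.** *For every $D$ of full support on a finite alphabet with at least two letters, the conclusion of Theorem 2(b) holds for a randomized mechanism whose real output probabilities depend on $D$.*

*Proof.* Label the words of $A^n$ independently and uniformly with eight symbols. As in Lemma 5, for large $n$ Chebyshev's inequality gives a labelling $g$ that satisfies (6) and whose law $\mu$ is as close to uniform as we wish. It suffices to give a randomized gadget for $\mu$, since the rest of the proof of Theorem 2(b) is unchanged.

Starting at $1/2$, cut the circle $\mathbb R/8\mathbb Z$ into arcs of lengths $8\mu(\omega)$. Each arc contains exactly one integer. Regard $\omega_i$ as the arc containing a uniform point $\theta_i$, and put

$$L_i=\lfloor\theta_i/2\rfloor \bmod 4,\qquad R_i=\lfloor(\theta_i+1)/2\rfloor\bmod 4.$$

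On each arc one of these two is constant, so they are conditionally independent given $\omega_i$. They can therefore be sampled in different windows, with independent coins, and still have the correct joint law.

At time $i$, the gadget samples $R_i$ given $\omega_i$ and $L_{i+1}$ given $\omega_{i+1}$. It outputs

$$\big(R_i\bmod2,\ \ (L_{i+1}-R_i)\bmod4\big).$$

Every output is good, and the key is $\lfloor R_i/2\rfloor$.

Adding $4$ to every $\theta_i$ preserves their law and all outputs, and flips every key. This gives (G2). For (G3), the output at time $j$ gives the parity of $L_{j+1}$. The arc $\omega_{t+1}$ allows at most two consecutive values of $L_{t+1}$, so $L_{t+1}$ is determined. Going backwards, $L_{j+1}$ and the output at time $j$ determine $R_j$. For $j>i$, the value $L_j\in\{R_j,R_j-1\}$ is then determined by its parity. This recovers $R_i$. ∎
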